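# Explaining Decisions of Boolean Circuits: a Short Proof and a Correction of the Rankwidth Meta-Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordyniak, Paesani, Rychlicki, and Szeider state a meta-theorem for Boolean circuits with a constant number of majority gates: finding smallest abductive and contrastive explanations, local or global, is fixed-parameter tractable in the rankwidth. We show that this statement is false unless P = NP. We then give a short elementary proof of every case that is true, assuming FPT ≠ W[1]. The same proof handles all four problems, with any number of majority gates, once the largest threshold is added to the parameter. This version suffices for all applications in the original paper. The proof substitutes values into the gate constraints and counts the possible outcomes. It needs no logical meta-theorem.

## 1 Introduction

A formal explanation of a classifier's decision is a set of features that either guarantees the decision or allows it to be overturned. Following Barceló et al. [2], one can compare machine learning models by how hard it is to find small explanations for them. Ordyniak et al. [13] carried out a parameterized analysis of this kind for decision trees, decision sets, decision lists, ordered binary decision diagrams (OBDDs), and their ensembles. Their central algorithmic tool is the following statement, which is Theorem 4 in both [13] and its extended version [14].

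> **(★)** For every constant $c$, the four problems of finding a smallest local or global, abductive or contrastive explanation are fixed-parameter tractable in the rankwidth, on Boolean circuits with at most $c$ majority gates.

They express the problems in monadic second-order logic (MSO) with size measurements and invoke a theorem of Bergougnoux et al. [3]. However, the logic of [3] extends only *existential* MSO, and three of the four formulas measure sizes under a universal set quantifier. Thus [13, Proposition 3] claims more than its source provides.

**Contribution.** We do not prove (★) as stated, because it is equivalent to P = NP (Corollary 10). We determine exactly which of its cases hold, and we prove those cases, together with a repaired statement for the others, by one short argument (Theorem 5). The only outside result used in that argument is an algorithm for finding a rank decomposition.

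Parts of Theorem 5 can also be reached with heavier tools. For bounded thresholds, the formulas of [13] can be rewritten in plain MSO and passed to the theorem of Courcelle et al. [7]. For circuits without majority gates, there are methods for trading cliquewidth for treewidth [16], compiling into a structured normal form [1], and eliminating quantifiers from that form [6]. Our proof uses no logic, cliquewidth expressions, or compilation. Its correctness rests on the fact that substitutions compose, and its running time on a single count.

The ingredients have well-known precedents. Describing a circuit by one constraint per gate goes back to Tseitin. Keeping one representative per class, with neighbor counts capped at $d$, comes from Bui-Xuan et al. [5] and also underlies [3]. Sæther et al. [17] and Bova and Szeider [4] count what remains of a formula or function across a cut. We handle the universal quantifier by a subset construction, as do Capelli and Mengel [6].

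On the negative side, the closest result is due to Dreier et al. [9, Theorem 20]. They show that two size comparisons on universally quantified sets can make an MSO query NP-hard on trees. We show that this obstacle occurs in the explanation problems themselves.

## 2 Preliminaries

We write $[p]=\{1,\dots,p\}$ and refer to [8] for parameterized complexity and treewidth. The treewidth of a directed graph is that of its underlying graph.

**Circuits and Examples.** A *Boolean circuit* (BC) is a directed acyclic graph $D$ on a set $V$ of $n$ gates with a unique sink $o$, the output. The set of in-neighbors of $v$ is $N^-(v)$. The sources are the *input gates*, or *features*. Every other gate is an AND-, OR-, NOT-, or MAJ-gate. As in [13], a MAJ-gate $v$ carries an integer threshold $t_v$ and is true if and only if at least $t_v$ of its in-neighbors are true. We may assume $0\le t_v\le n$. A *$c$-BC* has at most $c$ MAJ-gates.

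An *example* $e$ assigns 0 or 1 to every feature, and its *class* $D(e)$ is the resulting value of $o$. The all-zero example is $e_0$. A *partial example* assigns only some features, and its size is their number. It *forces* class $y$ if all examples extending it have class $y$.

**Rankwidth and Treewidth.** A *decomposition* of $D$ is a rooted binary tree with leaf set $V$. We identify each node with the set $X$ of leaves below it. Let $M$ be the adjacency matrix of $D$ over GF(2), and put
$$\rho(X)=\operatorname{rk}M[X,V\setminus X]+\operatorname{rk}M[V\setminus X,X].$$
The width of a decomposition is the maximum of $\rho$ over its nodes. The *rankwidth* $\mathrm{rw}(D)$ is the least width of a decomposition. This is the bi-rank-width of Kanté and Rao [11]. It is functionally equivalent to their other notion of directed rankwidth and to directed cliquewidth.

Rankwidth is not defined in [13], and one could also read it as the rankwidth [15] of the underlying graph. This *undirected rankwidth* $\mathrm{urw}(D)$ uses $\operatorname{rk}(M+M^T)[X,V\setminus X]$ in place of $\rho(X)$. We settle both readings.

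**Proposition 1** ([12]). *A decomposition of width $r=\mathrm{rw}(D)$ can be computed in time $2^{O(r^2)}n^{O(1)}$.*

Korhonen and Oum prove this for every polynomial-time computable, integer-valued, symmetric, submodular set function that vanishes on $\emptyset$. The function $\rho$ has these properties; see [11], which also gives a cubic algorithm for each fixed $r$.

The next lemma is standard and is not needed for Theorem 5.

**Lemma 2.** *If $D$ has treewidth at most $s$, then it has a decomposition in which, for each node $X$, some $s+1$ vertices cover all arcs between $X$ and $V\setminus X$. Hence $\mathrm{rw}(D)\le 2s+2$ and $\mathrm{urw}(D)\le s+1$.*

*Proof.* Root a tree decomposition of width at most $s$ and place each vertex at the highest bag containing it. Process the bags bottom-up. At a bag $B$, merge one at a time the non-empty sets built at its children and the vertices placed at $B$. A vertex in a child's set has all its neighbors in that set or in $B$. So $B$ covers all arcs between a set built at $B$ and its complement. Each covering vertex accounts for one row or column of each matrix, which gives the bounds. ∎

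We also use that a graph has treewidth at most $s+1$ if deleting $s$ vertices leaves a forest.

## 3 Considered Problems and Parameters

Let $D$ be a circuit, $e$ an example, and $y$ a class. The four kinds of explanation in [13] are as follows.

- A *local abductive explanation* (lAXp) for $e$ is a set $A$ of features such that the restriction of $e$ to $A$ forces $D(e)$.
- A *local contrastive explanation* (lCXp) for $e$ is a set $A$ of features such that some example of class $1-D(e)$ agrees with $e$ outside $A$.
- A *global abductive explanation* (gAXp) for $y$ is a partial example that forces $y$.
- A *global contrastive explanation* (gCXp) for $y$ is a partial example that forces $1-y$.

We use the same abbreviations for the corresponding problems.

> **$c$-BC-$\mathcal P$**, for $\mathcal P\in\{\text{lAXp},\text{lCXp},\text{gAXp},\text{gCXp}\}$
>
> *Instance:* A $c$-BC $D$, an example $e$ (local case) or a class $y$ (global case), and an integer $k$.
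>
> *Question:* Does an explanation of kind $\mathcal P$ and size at most $k$ exist?

Besides the width measures and $k$, we consider the *threshold bound* $d$. It is the least positive integer with $t_v\le d$ for every MAJ-gate $v$.

## 4 Overview of Results

Table 1 lists the results. Its first three rows decide every case of (★), and the fourth is the repaired statement. The last row shows that no case of (★) holds for undirected rankwidth unless FPT = W[1].

| MAJ-gates | parameter | lCXp | lAXp, gAXp, gCXp | result |
|---|---|---|---|---|
| $c=0$ | rw | FPT | FPT | Thm 5 |
| $c=1$ | rw | FPT | W[1]-hard | Thms 5, 11 |
| constant $c\ge2$ | rw | FPT | NP-hard for $\mathrm{rw}\le 8$ | Thms 5, 9 |
| any number | rw + $d$ | FPT | FPT | Thm 5 |
| constant $c\ge 0$ | urw | W[1]-hard | co-W[1]-hard | Thm 12 |

*Table 1: The complexity of finding smallest explanations for circuits.*

## 5 Algorithmic Results

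We begin with an observation that does not depend on circuits. Fix a decomposition. Suppose that each $v\in V$ has a non-empty set $\Sigma_v$ of at most three symbols, each of cost 0 or 1. A *choice on $X\subseteq V$* picks one symbol for each $v\in X$, and its cost is the sum of their costs. A function $\kappa$ on choices is a *key* if
$$\kappa(\alpha)=\kappa(\alpha')\quad\Longrightarrow\quad\kappa(\alpha\cup\beta)=\kappa(\alpha'\cup\beta)$$
whenever $\alpha,\alpha'$ are choices on the same set and $\beta$ is a choice on a disjoint set.

**Lemma 3.** *Let $\kappa$ be a key that takes at most $K$ values on the choices on any one node. By computing and sorting $O(nK^2)$ values of $\kappa$, we can find for every node $X$ a list $L_X$ that holds one cheapest choice on $X$ for each attainable value of $\kappa$.*

*Proof.* At a leaf, try all symbols. At a node with children $Y$ and $Z$, form all unions $\alpha\cup\beta$ with $\alpha\in L_Y$ and $\beta\in L_Z$, and keep a cheapest one for each value of $\kappa$. Any choice on $Y\cup Z$ becomes such a union when we replace its two halves, one after the other, by their representatives. Neither replacement changes the key or increases the cost. ∎

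### 5.1 The Meta-Theorem for Boolean Circuits

Regard the gates as Boolean variables. A *constraint* is a tuple $\langle \ell,S,b,t\rangle$, where $\ell$ is a literal or a truth value. It asserts:

> $\ell$ holds if and only if at least $t$ variables in $S$ have value $b$.

Each non-input gate $v$ is described by one constraint with $S=N^-(v)$:

| OR | AND | NOT | MAJ |
|---|---|---|---|
| $\langle v{=}1,S,1,1\rangle$ | $\langle v{=}0,S,0,1\rangle$ | $\langle v{=}1,S,0,1\rangle$ | $\langle v{=}1,S,1,t_v\rangle$ |

For a class $y$, let $\Phi_y$ consist of these constraints and the output constraint $\langle\text{true},\{o\},y,1\rangle$. Since $D$ is acyclic, the solutions of $\Phi_y$ are exactly the examples of class $y$, each extended by the values it gives to the other gates.

To *substitute* an assignment $\alpha:X\to\{0,1\}$ into $\langle \ell,S,b,t\rangle$, evaluate $\ell$ if its variable lies in $X$, replace $S$ by $S\setminus X$, and replace $t$ by
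$$\max\{0,\;t-|S\cap\alpha^{-1}(b)|\}.$$
For a set $\Psi$ of constraints, let $\Psi|\alpha$ be the *set* of resulting constraints, so that duplicates are merged. For $\alpha$ and $\beta$ with disjoint domains, the definition gives
$$\Psi|(\alpha\cup\beta)=(\Psi|\alpha)|\beta. \tag{1}$$
Hence $\kappa(\alpha)=\Phi_y|\alpha$ is a key, and it is computable in polynomial time. If $X=V$, then no variables remain, and $\alpha$ solves $\Phi_y$ if and only if all constraints in $\kappa(\alpha)$ are true.

**Lemma 4.** *Let $d\ge1$, and suppose that at most $c$ MAJ-gates have threshold greater than $d$. If $\rho(X)\le r$, then $\Phi_y|\alpha$ takes at most*
$$K=(2n+2)^c\cdot 2^{11d2^r}$$
*values as $\alpha$ ranges over the assignments of $X$.*

*Proof.* A matrix of rank at most $r$ over GF(2) has at most $2^r$ distinct columns. So there are at most $2^r$ sets $N^-(v)\cap X$ with $v\notin X$, and at most $2^r$ sets $N^-(v)\setminus X$ with $v\in X$.

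The output constraint has at most two outcomes under substitution. The constraint of a gate with threshold greater than $d$ has at most $2(n+1)$. The remaining constraints have $t\le d$ and form two groups.

*Gates outside $X$.* Their outcomes are jointly determined by the numbers $\min\{d,|T\cap\alpha^{-1}(b)|\}$, where $b\in\{0,1\}$ and $T$ ranges over the sets $N^-(v)\cap X$ with $v\notin X$. This leaves at most $(d+1)^{2\cdot2^r}\le 2^{2d2^r}$ possibilities.

*Gates inside $X$.* Each outcome consists of a truth value, one of the sets $N^-(v)\setminus X$, a bit, and a number in $\{0,\dots,d\}$. So the outcomes form a subset of a fixed pool of at most $4(d+1)2^r\le 8d2^r$ constraints. This leaves at most $2^{8d2^r}$ possibilities.

The product of these bounds is at most $K$. ∎

The theorem follows by applying Lemma 3 first to $\kappa$ and then to sets of values of $\kappa$.

**Theorem 5.** *Let $r$ denote the rankwidth of the circuit.*

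1. *For every $c$, the problem $c$-BC-lCXp can be solved in time $2^{O(2^r)}n^{O(c+1)}$.*
2. *On circuits with threshold bound $d$ and any number of MAJ-gates, lAXp, lCXp, gAXp, and gCXp can be solved in time $2^{2^{O(d2^r)}}n^{O(1)}$. In particular, all four problems on 0-BCs are fixed-parameter tractable in $r$.*

*The algorithms return a smallest explanation if an explanation exists.*

*Proof.* Compute a decomposition of width $r$ by Proposition 1. Let $K$ be the bound of Lemma 4, taken with $d=1$ for part 1 and with $c=0$ for part 2.

*The problem lCXp.* Put $y=1-D(e)$ and $\Sigma_v=\{0,1\}$ for all $v$. At an input gate $v$, the symbol $1-e(v)$ costs 1. All other symbols cost 0. Apply Lemma 3 to $\kappa$. Whether a choice on $V$ solves $\Phi_y$ depends only on its key, so $L_V$ contains a cheapest solution if there is one. The features on which it differs from $e$ form a smallest explanation. The time is $(Kn)^{O(1)}$, which settles lCXp in both parts.

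*The other three problems.* Each asks for a smallest partial example that forces a prescribed class, which we call $1-y$. For lAXp it must also agree with $e$. At an input gate, take $\Sigma_v=\{e(v),*\}$ for lAXp and $\Sigma_v=\{0,1,*\}$ for the global problems. At all other gates take $\Sigma_v=\{*\}$. The symbol $*$ costs 0, and the others cost 1. The choices on $V$ are then the admissible partial examples, and cost equals size.

A *completion* of a choice $\tau$ replaces each $*$ by 0 or 1. Define
$$\kappa^*(\tau)=\{\,\Phi_y|\alpha \;:\; \alpha\text{ is a completion of }\tau\,\}.$$
This is a key, because (1) gives
$$\kappa^*(\tau\cup\sigma)=\{\,\Psi|\beta \;:\; \Psi\in\kappa^*(\tau),\ \beta\text{ is a completion of }\sigma\,\}.$$
By Lemma 4 it takes at most $2^K$ values at each node. To evaluate it for a choice $\tau$ on a node $X$, apply Lemma 3 to $\kappa$, allowing only the symbol $\tau(v)$ wherever $\tau(v)\in\{0,1\}$. The keys of the resulting list at $X$ form $\kappa^*(\tau)$. This takes time $(Kn)^{O(1)}$.

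Now apply Lemma 3 to $\kappa^*$. A choice $\tau$ on $V$ forces $1-y$ if and only if no completion solves $\Phi_y$, that is, if and only if every member of $\kappa^*(\tau)$ contains a false constraint. A cheapest member of $L_V$ with this property therefore gives a smallest explanation, and if there is no such member, no explanation exists. The time is $2^{O(K)}n^{O(1)}$. ∎

For subset-minimal explanations, the thresholds need not be bounded.

**Corollary 6.** *For every $c$, a subset-minimal explanation of any of the four kinds for a $c$-BC can be found, if one exists, in time $2^{O(2^r)}n^{O(c+1)}$.*

*Proof.* For lCXp, take a smallest explanation. For the other kinds, start with an example of the class to be forced. This is $e$ for lAXp; in the global case, Lemma 3 applied to $\kappa$ finds such an example if there is one. Go through the features and unassign each one whose removal still leaves the class forced. Each test is one evaluation of $\kappa^*$ and takes time $(Kn)^{O(1)}$, with $K$ as in part 1 of Theorem 5. ∎

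### 5.2 Ensembles

In [13], statement (★) is applied four times, namely in Theorem 7 and Corollaries 15, 21, and 22. All four results remain valid.

**Corollary 7.** *All four problems are fixed-parameter tractable for majority ensembles, parameterized by the number $s$ of elements together with the maximum over the elements of:*

- *the number of leaves of the less frequent class, for decision trees;*
- *the number of terms, for decision sets and decision lists;*
- *the width, for OBDDs with a common variable order;*
- *the size, for arbitrary OBDDs.*

*Proof.* Use the translations into circuits from the proofs of Lemmas 6, 14, and 20 of [13] and from the paragraph preceding Corollary 22 there. Each yields a circuit whose treewidth is bounded by a function of the parameters, and whose only MAJ-gate has threshold $\lfloor s/2\rfloor+1$. Apply Lemma 2 and part 2 of Theorem 5. ∎

## 6 Hardness Results

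We now rule out the remaining cases of (★). The first lemma lets us concentrate on lAXp.

**Lemma 8.** *Let $D(e_0)=0$. Obtain $D'$ from $D$ by turning each input gate into an AND-gate over $k+1$ new private input gates. The following are equivalent:*

1. *$(D,e_0,k)$ is a yes-instance of lAXp.*
2. *$(D',0,k)$ is a yes-instance of gAXp.*
3. *$(D',1,k)$ is a yes-instance of gCXp.*

*Proof.* Statements 2 and 3 agree by definition. Given an explanation $A$ for statement 1, set one new input of each gate in $A$ to 0. This forces class 0 in $D'$.

Conversely, let $\tau$ have size at most $k$ and force class 0 in $D'$. Let $A$ consist of the old input gates having an in-neighbor that $\tau$ sets to 0, so $|A|\le k$. Every other old input gate has an unassigned in-neighbor and none set to 0. Extensions of $\tau$ can therefore give these gates arbitrary values. Hence every example of $D$ that vanishes on $A$ has class 0. ∎

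The construction only adds pendant vertices. It therefore preserves the MAJ-gates and every positive upper bound on the treewidth.

### 6.1 Two Majority Gates

Two MAJ-gates can test whether a sum has an exact value. We combine this with a standard Sidon-type choice of weights.

**Theorem 9.** *The problems 2-BC-lAXp, 2-BC-gAXp, and 2-BC-gCXp are NP-hard on circuits of treewidth at most 3, and hence on circuits with $\mathrm{rw}\le8$ and $\mathrm{urw}\le4$.*

*Proof.* We reduce from Vertex Cover. Let $G$ have vertex set $[p]$ with $p\ge2$, and let $k\le p$ be the budget. Put $B=p^2$ and give vertex $i$ the weight
$$w_i=1+iB+i^2B^2.$$
For $I\subseteq[p]$, both $|I|$ and $\sum_{i\in I}i$ are less than $B$. So the weight of $I$ determines its size, its sum, and its sum of squares. In particular, for $i\ne j$, the only vertex set of weight $w_i+w_j$ is $\{i,j\}$.

Let $W=\sum_i w_i$ and $t=2W+1$. Give each edge $ij$ the weight $w_{ij}=t-w_i-w_j\ge W+1$. Call the vertices and edges *items*. A set of items of weight $t$ contains at least one edge because $W<t$, and at most one because $2(W+1)>t$. Therefore the sets of weight $t$ are exactly the triples $\{i,j,ij\}$ with $ij\in E(G)$.

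For each item $a$, the circuit $D$ has an input gate $x_a$ and $w_a$ OR-gates whose only in-neighbor is $x_a$. All these OR-gates feed two MAJ-gates $g$ and $g'$, with thresholds $t$ and $t+1$. The output is $g\wedge\neg g'$. The weights are polynomial in $p$, so $D$ can be built in polynomial time. Deleting $g$ and $g'$ leaves a forest, so the treewidth is at most 3.

An example has class 1 if and only if the items it sets to 1 form one of the triples. Thus $D(e_0)=0$, and a set of items is an lAXp for $e_0$ if and only if it meets every triple. Every vertex cover meets every triple. Conversely, a set meeting every triple becomes a vertex cover, without growing, when each edge in it is replaced by one of its ends. This proves hardness for lAXp, and Lemmas 8 and 2 give the rest. ∎

**Corollary 10.** *Under either reading of rankwidth, (★) holds if and only if P = NP.*

*Proof.* Statement (★) would solve the problems of Theorem 9 in polynomial time. Conversely, all four problems lie in $\Sigma_2^p$, which equals P if P = NP. ∎

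### 6.2 One Majority Gate

The last two reductions start from the following problem, which is W[1]-hard in $q$ [8].

> **Multicolored Clique**
>
> *Instance:* A graph $G$ whose vertices are partitioned into independent sets $V_1,\dots,V_q$.
>
> *Question:* Does $G$ contain a clique on $q$ vertices?

Let $E_{ij}=E_{ji}$ be the set of edges between $V_i$ and $V_j$. We may assume that $q\ge3$, that no vertex is isolated, and that no $E_{ij}$ is empty.

The next proof passes through a system of covering inequalities. Solving such systems is the Multidimensional Relaxed Subset Sum problem, shown to be W[1]-hard by Ganian et al. [10]. We include a short derivation of what we need.

**Theorem 11.** *The problems 1-BC-lAXp, 1-BC-gAXp, and 1-BC-gCXp are W[1]-hard parameterized by treewidth plus $k$, and hence by $\mathrm{rw}+k$. This holds even if the MAJ-gate is the output.*

*Proof.* Let $V(G)=[p]$ and $k=\binom q2$. For an edge $a$ with an end in $V_i$, let $a(i)\in[p]$ be that end. For $A\subseteq E(G)$, consider the inequalities
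$$|A\cap E_{ij}|\ge1\qquad\text{for all } i<j,$$
$$\sum_{a\in A\cap E_{ij}}a(i)+\sum_{a\in A\cap E_{il}}\bigl(p-a(i)\bigr)\ge p\qquad\text{for all distinct } i,j,l.$$
If $|A|\le k$, the first group says that $A$ has exactly one edge in each $E_{ij}$. The inequalities for $(i,j,l)$ and $(i,l,j)$ then say that its edges in $E_{ij}$ and $E_{il}$ share their end in $V_i$. So there is a solution of size at most $k$ if and only if $G$ has a $q$-clique.

Write the inequalities as $w_h(A)\ge b_h$ for $h\in[m]$, where $w_h(A)=\sum_{a\in A}w_h(a)$. Here $m\le q^3$, $0\le w_h(a)\le p$, and $1\le b_h\le p$. Put $t=1+\max_h w_h(E(G))$. The circuit $D$ has an input gate $x_a$ for each edge $a$, and the following gates for each $h\in[m]$:

- an OR-gate $z_h$ over $k+1$ private input gates, and its negation;
- a *selector* $s_h=z_h\wedge\bigwedge_{h'\ne h}\neg z_{h'}$, which is a single AND-gate;
- for each edge $a$, exactly $w_h(a)$ AND-gates with in-neighbors $x_a$ and $s_h$;
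- exactly $t-1+b_h-w_h(E(G))\ge 1$ OR-gates whose only in-neighbor is $s_h$.

The output is a MAJ-gate with threshold $t$ that reads all gates of the last two kinds. The construction takes polynomial time. Deleting the output and the selectors leaves a forest, so the treewidth is at most $m+2$.

At most one selector is true under any example. If none is, the output is 0, and in particular $D(e_0)=0$. Suppose that $s_h$ is true, and let $Z$ be the set of edges $a$ with $x_a=0$. Then the output has exactly $t-1+b_h-w_h(Z)$ true in-neighbors. It is therefore 0 if and only if $w_h(Z)\ge b_h$.

Now fix at most $k$ features to 0, and let $A$ be the set of edges whose features are fixed. Every extension has $Z\supseteq A$. Moreover, for each $h$, some extension has $Z=A$ and makes $s_h$ true, because $z_h$ has an input that is not fixed. So the fixed features form an lAXp for $e_0$ if and only if $A$ satisfies all $m$ inequalities. Lemmas 8 and 2 complete the proof. ∎

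### 6.3 Undirected Rankwidth

Undirected rankwidth ignores the orientation of a complete bipartite subgraph, and this orientation can be used to transmit the choice of a vertex.

**Theorem 12.** *Parameterized by $\mathrm{urw}$, the problem 0-BC-lCXp is W[1]-hard, and 0-BC-lAXp, 0-BC-gAXp, and 0-BC-gCXp are co-W[1]-hard.*

*Proof.* Take an instance of Multicolored Clique and number the vertices of each $V_i$ by $1,\dots,p_i$. For $i\in[q]$ and $0\le u\le p_i$, create an input gate $x_{i,u}$ with an arc to an OR-gate $z_{i,u}$. An *$(i,u)$-probe* is a new OR-gate with arcs from $z_{i,0},\dots,z_{i,u}$ and arcs to $z_{i,u+1},\dots,z_{i,p_i}$.

For each edge $a$, joining vertex $u$ of $V_i$ to vertex $v$ of $V_j$, create an AND-gate
$$g_a=P_{i,u}\wedge\neg P_{i,u-1}\wedge P_{j,v}\wedge\neg P_{j,v-1}.$$
Here each $P$ is a probe with the indicated indices, and the four probes and two NOT-gates are private to $a$. The output of $D$ is $\bigwedge_{i<j}\bigvee_{a\in E_{ij}}g_a$.

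The circuit is acyclic, since for each $i$ we can use the order $z_{i,0}$, the $(i,0)$-probes, $z_{i,1}$, the $(i,1)$-probes, and so on. As $G$ has no isolated vertex, an $(i,p_i)$-probe exists for each $i$, so the output is the only sink.

The gates with a path to an $(i,u)$-probe are the inputs $x_{i,0},\dots,x_{i,u}$ and some OR-gates. The probe thus computes $x_{i,0}\vee\dots\vee x_{i,u}$. Hence $g_a$ is true if and only if the first 1 among $x_{i,0},x_{i,1},\dots$ has index $u$ and the first 1 among $x_{j,0},x_{j,1},\dots$ has index $v$.

It follows that $D(e_0)=0$, that every example of class 1 yields a $q$-clique, and that every $q$-clique yields an example of class 1 with $q$ ones. So $e_0$ has an lCXp of size at most $q$ if and only if $G$ has a $q$-clique. Likewise, the empty partial example forces class 0 if and only if $G$ has no $q$-clique. This gives the other three reductions, with $k=0$.

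It remains to bound the width. In the underlying graph, the gates $z_{i,u}$ and the probes with first index $i$ form a complete bipartite graph, whose adjacency matrix has rank 2. Removing the edges of these $q$ graphs leaves a spanning forest. In the decomposition that Lemma 2 gives for this forest, its edges contribute rank at most 2 to each cut. Since rank is subadditive, $\mathrm{urw}(D)\le2q+2$. ∎

## 7 Conclusion

Assuming FPT ≠ W[1], statement (★) holds precisely when rankwidth is read in the directed sense and either $c=0$ or the problem is lCXp. Adding the threshold bound to the parameter restores tractability for all four problems and preserves the results on ensembles in [13].

The proof shows where the boundary comes from. Each MAJ-gate with a large threshold multiplies the number $K$ of keys by $O(n)$. This is affordable for lCXp and for subset-minimal explanations, whose algorithms are polynomial in $K$. The other three problems work with sets of keys, of which there may be exponentially many in $K$.

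We have not optimized the dependence on the parameters. We leave open whether the triply exponential dependence on rankwidth in part 2 of Theorem 5 can be lowered with an equally short argument.

## References

[1] A. Amarilli, F. Capelli, M. Monet, and P. Senellart. Connecting knowledge compilation classes and width parameters. arXiv:1811.02944.

[2] P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. *Proc. NeurIPS 2020*, 15487–15498.

[3] B. Bergougnoux, J. Dreier, and L. Jaffke. A logic-based algorithmic meta-theorem for mim-width. *Proc. SODA 2023*, 3282–3304. arXiv:2202.13335.

[4] S. Bova and S. Szeider. Circuit treewidth, sentential decision, and query compilation. *Proc. PODS 2017*. arXiv:1701.04626.

[5] B.-M. Bui-Xuan, J. A. Telle, and M. Vatshelle. Fast dynamic programming for locally checkable vertex subset and vertex partitioning problems. *Theoretical Computer Science* 511:66–76, 2013.

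[6] F. Capelli and S. Mengel. Knowledge compilation, width and quantification. arXiv:1807.04263.

[7] B. Courcelle, J. A. Makowsky, and U. Rotics. Linear time solvable optimization problems on graphs of bounded clique-width. *Theory of Computing Systems* 33(2):125–150, 2000.

[8] R. G. Downey and M. R. Fellows. *Fundamentals of Parameterized Complexity*. Springer, 2013.

[9] J. Dreier, R. Ganian, and T. Hamm. Approximate evaluation of quantitative second order queries. arXiv:2305.02056.

[10] R. Ganian, S. Ordyniak, and M. S. Ramanujan. On structural parameterizations of the edge disjoint paths problem. arXiv:1711.02076.

[11] M. M. Kanté and M. Rao. The rank-width of edge-coloured graphs. *Theory of Computing Systems* 52(4):599–644, 2013. arXiv:0709.1433.

[12] T. Korhonen and S. Oum. Branch-width of connectivity functions is fixed-parameter tractable. arXiv:2601.04756, 2026.

[13] S. Ordyniak, G. Paesani, M. Rychlicki, and S. Szeider. Explaining decisions in ML models: a parameterized complexity analysis. arXiv:2407.15780, 2024.

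[14] S. Ordyniak, G. Paesani, M. Rychlicki, and S. Szeider. Explaining decisions in ML models: a parameterized complexity analysis (Part I). arXiv:2511.03545, 2025.

[15] S. Oum and P. D. Seymour. Approximating clique-width and branch-width. *Journal of Combinatorial Theory, Series B* 96(4):514–528, 2006.

[16] I. Razgon and J. Petke. Cliquewidth and knowledge compilation. *Proc. SAT 2013*. arXiv:1303.4081.

[17] S. H. Sæther, J. A. Telle, and M. Vatshelle. Solving MaxSAT and #SAT on structured CNF formulas. *Proc. SAT 2014*. arXiv:1402.6485.
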